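\documentclass[preprint, 12pt, authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bbm}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\norm}[1]{\Vert #1 \Vert}

\newtheorem{thm}{Theorem}

\makeatletter
\def\ps@pprintTitle{%
 \let\@oddhead\@empty
 \let\@evenhead\@empty
 \def\@oddfoot{}%
 \let\@evenfoot\@oddfoot}
\makeatother

\usepackage{hyperref}

\begin{document}

\begin{frontmatter}
\title{A short proof of the guarantee for data completion via geometric separation.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A signal with missing entries can often be restored when it is a sum of two components, each nearly sparse in its own frame. King and Murphy bounded the error of an $\ell^1$ program which fills in the signal and separates the components at the same time. This note derives their bound, with the same constant, by summing one scalar inequality. The sum shows that at least half of the error overlaps the true coefficients, and the two hypotheses of the theorem bound this overlap directly.
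\end{abstract}

\end{frontmatter}

Let $\cH$ be a real or complex Hilbert space with norm $\norm{\cdot}_2$. We identify a \emph{Parseval frame} for $\cH$ with its analysis operator, a linear isometry $\Phi:\cH\to\ell^2(I)$, and write $\one_\Lambda$ for the indicator function of $\Lambda\subset I$. Different frames compress different features of an image, such as edges and texture, and by minimizing an $\ell^1$ norm over two frames one can separate these features while restoring lost pixels \citep{ESQD05}. Error bounds were proved for separation by \citet{DK13}, for inpainting by \citet{KKZ14}, and for the combined problem by \citet{KM17}. A more compact proof of the last bound is contained in that of \citet[Proposition~3.4]{DLK22}, and \citet[Proposition~3.3]{Do22} extends it to several components. These proofs are versions of the cone constraint argument of compressed sensing (\citealp{DH01}; \citealp[Section~2.2]{CRT06}; \citealp[Section~4.2]{FR13}). One cuts the coefficients of the signal, the minimizer and the error into their parts on and off $\Lambda$, applies a different triangle inequality on each part, and recombines the results. The proof below uses minimality before any index set is introduced, which removes this bookkeeping.

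\begin{thm}[\citealp{KM17}]\label{thm1}
Let $P_K$ and $P_M$ be the projections associated with an orthogonal decomposition $\cH=\cH_K\oplus\cH_M$. For $i=1,2$, fix a Parseval frame $\Phi_i:\cH\to\ell^2(I_i)$ and a set $\Lambda_i\subset I_i$, and assume that the joint concentration
\[
\kappa=\sup_{x\in\cH,\ y\in\cH_M}
\frac{\norm{\one_{\Lambda_1}\Phi_1(y+P_Kx)}_1+\norm{\one_{\Lambda_2}\Phi_2x}_1}
{\norm{\Phi_1(y+P_Kx)}_1+\norm{\Phi_2x}_1}
\]
is less than $1/2$. Let $x^0=x_1^0+x_2^0$, where $\Phi_ix_i^0\in\ell^1(I_i)$ and
\[
\norm{\one_{\Lambda_1^c}\Phi_1x_1^0}_1+\norm{\one_{\Lambda_2^c}\Phi_2x_2^0}_1\le\delta .
\]
Then every solution $(x_1^\star,x_2^\star)$ of
\begin{equation}\label{prog}
\min_{x_1,x_2\in\cH}\ \norm{\Phi_1x_1}_1+\norm{\Phi_2x_2}_1
\quad\text{subject to}\quad P_K(x_1+x_2)=P_Kx^0
\end{equation}
satisfies
\[
\norm{x_1^\star-x_1^0}_2+\norm{x_2^\star-x_2^0}_2\le\frac{2\delta}{1-2\kappa}.
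\]
\end{thm}

Here $P_Kx^0$ is observed and $P_Mx^0$ is lost. The supremum runs over quotients with finite nonzero denominator, and is $0$ if there are none. The conditions $\kappa<1/2$ and $\Phi_ix_i^0\in\ell^1(I_i)$ are tacit in the original statement; we check at the end of the note that writing them out loses nothing. The two hypotheses are complementary: $\kappa$ limits the error on the sets $\Lambda_i$, and $\delta$ limits the signal off them. The quantity they control together is therefore the coordinatewise minimum of error and signal.

\begin{proof}
Put $e_i=x_i^\star-x_i^0$. On the disjoint union $I_1\sqcup I_2$, set
\[
a=(\Phi_1x_1^0,\Phi_2x_2^0),\qquad h=(\Phi_1e_1,\Phi_2e_2),\qquad \Lambda=\Lambda_1\sqcup\Lambda_2 .
\]
Minimality gives $\norm{a+h}_1\le\norm{a}_1<\infty$, so $h\in\ell^1$. The constraint gives $e_1=y+P_Kx$ with $y=P_Me_1$ and $x=-e_2$, so $\norm{\one_\Lambda h}_1\le\kappa\norm{h}_1$. Now sum
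\[
|a_j|+|h_j|-2\min(|a_j|,|h_j|)=\bigl||a_j|-|h_j|\bigr|\le|a_j+h_j|
\]
over $j$ and cancel $\norm{a}_1$. Bounding the minimum by $|h_j|$ on $\Lambda$ and by $|a_j|$ elsewhere, we get
\begin{equation}\label{overlap}
\norm{h}_1\le2\sum_j\min(|a_j|,|h_j|)\le2\kappa\norm{h}_1+2\delta .
\end{equation}
Hence $\norm{e_1}_2+\norm{e_2}_2=\norm{\Phi_1e_1}_2+\norm{\Phi_2e_2}_2\le\norm{h}_1\le2\delta/(1-2\kappa)$.
\end{proof}

The estimate (\ref{overlap}) uses the triangle inequality, minimality, concentration and sparsity once each. It needs no intermediate bound on the tail of the minimizer or of the error, such as the cone constraint $\norm{\one_{S^c}h}_1\le\norm{\one_Sh}_1+2\norm{\one_{S^c}a}_1$ with $S=\Lambda$. The two approaches are closely related. The first inequality in (\ref{overlap}) is equivalent to the cone constraints for all sets $S$ taken together, and the saving comes from the fact that this combined statement can be proved without splitting any norm.

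We return to the two tacit conditions, both of which the original proof also uses. If $\kappa\ge1/2$ and $\delta>0$, the asserted bound is undefined or negative. Summability of $a$ follows from the sparsity hypothesis when $\Lambda$ is finite. In general, suppose that $a\notin\ell^1$. If the optimal value of (\ref{prog}) is infinite, then all the pairs $(x_1^0+z,x_2^0-z)$, $z\in\cH$, attain it, and no error bound can hold. If the value is finite, then $\one_{\Lambda^c}h\in\ell^1$ and $h\notin\ell^1$, so the quotient in the definition of $\kappa$ which corresponds to the error is $\infty/\infty$. Discarding such quotients does not make summability dispensable. Take $\cH=\cH_K=\mathbb{R}^2$, $\Phi_2=\mathrm{Id}$ and $\Phi_1(s,t)=(sv,t)$, where $v\in\ell^2\setminus\ell^1$ has $\norm{v}_2=1$. Let $\Lambda_1$ be the index set of $v$, $\Lambda_2=\emptyset$, $x_1^0=(1,0)$ and $x_2^0=0$. Then $\kappa=0$ and we may take $\delta=0$, yet the solution is $x_1^\star=0$, $x_2^\star=(1,0)$.

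\section*{Acknowledgement}
Theorem~\ref{thm1} is due to \citet{KM17}, and only the route through (\ref{overlap}) is offered as a contribution. Joining the two coefficient sequences into one is a standard device, used for instance by \citet{ASPB12}. The identity $s+t-2\min(s,t)=|s-t|$ is familiar from the formula for the total variation distance of two probability distributions in terms of their overlap. The role of concentration below $1/2$ in $\ell^1$ recovery goes back to Logan; see \citet{DS89}.

\begin{thebibliography}{99}

\bibitem[Aubel et~al.(2012)]{ASPB12}
Aubel, C., Studer, C., Pope, G., B\"olcskei, H., 2012. Sparse signal separation in redundant dictionaries. In: Proc. IEEE Int. Symp. Inf. Theory. arXiv:1205.4551.

\bibitem[Cand\`es et~al.(2006)]{CRT06}
Cand\`es, E.J., Romberg, J., Tao, T., 2006. Stable signal recovery from incomplete and inaccurate measurements. Comm. Pure Appl. Math. 59, 1207--1223.

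\bibitem[Do(2022)]{Do22}
Do, V.T., 2022. Multi-component separation, inpainting and denoising with recovery guarantees. arXiv:2202.02806.

\bibitem[Do et~al.(2022)]{DLK22}
Do, V.T., Levie, R., Kutyniok, G., 2022. Analysis of simultaneous inpainting and geometric separation based on sparse decomposition. Anal. Appl. 20, 303--352. Numbering as in arXiv:2009.09398.

\bibitem[Donoho and Huo(2001)]{DH01}
Donoho, D.L., Huo, X., 2001. Uncertainty principles and ideal atomic decomposition. IEEE Trans. Inform. Theory 47, 2845--2862.

\bibitem[Donoho and Kutyniok(2013)]{DK13}
Donoho, D.L., Kutyniok, G., 2013. Microlocal analysis of the geometric separation problem. Comm. Pure Appl. Math. 66, 1--47.

\bibitem[Donoho and Stark(1989)]{DS89}
Donoho, D.L., Stark, P.B., 1989. Uncertainty principles and signal recovery. SIAM J. Appl. Math. 49, 906--931.

\bibitem[Elad et~al.(2005)]{ESQD05}
Elad, M., Starck, J.-L., Querre, P., Donoho, D.L., 2005. Simultaneous cartoon and texture image inpainting using morphological component analysis (MCA). Appl. Comput. Harmon. Anal. 19, 340--358.

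\bibitem[Foucart and Rauhut(2013)]{FR13}
Foucart, S., Rauhut, H., 2013. A Mathematical Introduction to Compressive Sensing. Birkh\"auser, New York.

\bibitem[King et~al.(2014)]{KKZ14}
King, E.J., Kutyniok, G., Zhuang, X., 2014. Analysis of inpainting via clustered sparsity and microlocal analysis. J. Math. Imaging Vision 48, 205--234.

\bibitem[King and Murphy(2017)]{KM17}
King, E.J., Murphy, J.M., 2017. A theoretical guarantee for data completion via geometric separation. arXiv:1705.10745.

\end{thebibliography}

\end{document}
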